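\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setenumerate[1]{label=\rm(\roman*),leftmargin=*}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Manipulation of the Deferred Acceptance Algorithm by a College}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A college with several seats can gain by misreporting its ranking to the Deferred Acceptance Algorithm (DAA), even when the colleges propose. Aziz, Seedig and von Wedel (2015) showed that under college-proposing DAA, a college of capacity $q$ can find a beneficial reordering of its list with at most $2^{q-1}-1$ runs of DAA. We show that linear time suffices for every capacity. As in their work, preferences are strict and responsive, the college knows the fixed reports of all other agents, and a manipulation is beneficial if its outcome dominates the truthful one. Our algorithm finds an optimal (undominated) manipulation and also applies to many-to-many markets. Under student-proposing DAA we find an optimal reordering in quadratic time. If lists may be incomplete, this is essentially best possible under the Strong Exponential Time Hypothesis. A college that may also shorten its list needs only linear time under either variant. In contrast, deciding whether some reordering increases a given additive utility is NP-complete and W[1]-hard with respect to $q$, under both variants.
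\end{abstract}

\maketitle

\section{Introduction}

Residency programs, schools and universities often fill their places through a central clearinghouse. The participants in such a \emph{two-sided matching market} submit rankings, and the clearinghouse typically runs the \emph{deferred acceptance algorithm} (DAA) of Gale and Shapley \cite{GS}. The resulting matching is \emph{stable} with respect to the submitted rankings.

These rankings need not be sincere. No stable mechanism is strategyproof \cite{Roth82}, and a college with more than one seat may gain from a misreport even if its own side proposes \cite{Roth85}. Aziz, Seedig and von Wedel \cite{ASW} asked how hard it is for a college to find a beneficial reordering of its list. For college-proposing DAA they gave an algorithm that is exponential in the capacity $q$ of the college. Since a college may have hundreds of seats, two questions remain: \emph{Does a large capacity make manipulation hard? How far can a college go in choosing among its manipulations?}

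We answer both questions for a single college that knows the fixed reports of all other agents. Preferences are strict and responsive. Following \cite{ASW}, a manipulation is \emph{beneficial} if its outcome dominates the truthful outcome, that is, if it is better under every responsive extension of the college's ranking. Let $L$ be the size of the input and $n$ the length of the college's list.

Our main result is that under college-proposing DAA, a beneficial reordering can be found, or ruled out, in time $O(L)$ (Theorem~\ref{thm:college}). Thus the $2^{q-1}-1$ runs of DAA in \cite{ASW} are replaced by the cost of a constant number of runs. The reordering we find is optimal: no other reordering gives a dominating outcome. Under student-proposing DAA we obtain the same guarantee in time $O(nL)$ (Theorem~\ref{thm:student}). For this variant, the Strong Exponential Time Hypothesis (SETH) rules out time $O(L^{2-\varepsilon})$ in markets with incomplete lists (Theorem~\ref{thm:seth}). If the college may also drop students from its list, a case left open in \cite{ASW}, time $O(L)$ suffices under both variants (Theorem~\ref{thm:drop}). All three algorithms work in many-to-many markets.

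We then show that these results depend on the notion of benefit. It is NP-complete, and W[1]-hard with respect to $q$, to decide whether some reordering is better under \emph{some} responsive extension, or under a given additive utility function. This holds for both variants, already in many-to-one markets with complete lists (Theorem~\ref{thm:hard}).

\section{Related Work}

The closest work is \cite{ASW}. To our knowledge, its exponential bound for college-proposing DAA has not been improved. That paper also states that beneficial and optimal manipulations of student-proposing DAA can be found in polynomial time. Its proof relies on a reduction to manipulation by a single seat, to which we give a counterexample in Section~\ref{sec:student}. Theorem~\ref{thm:student} shows that the two polynomial-time statements are nevertheless true.

In one-to-one markets, Teo, Sethuraman and Tan \cite{TST} compute an optimal reordering for a proposee in polynomial time. Later work treats inconspicuous manipulations \cite{VG}, coalitions \cite{SDT} and accomplices \cite{HUV}; see \cite{HP} for a survey. For colleges, Kojima and Pathak \cite{KP} showed that when lists may be shortened, it is enough to consider strategies that drop students and keep the true order. Jaramillo, Kay\i{} and Klijn \cite{JKK} extended this to many-to-many markets. There are exponentially many such strategies, so these results do not by themselves give an efficient algorithm. Gokhale et al.\ \cite{GNSV} identified a threshold on the capacity, the \emph{peak}, above which misreporting preferences does not help. The number $r(N)$ below plays this role.

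A contrast similar to ours is known for a different mechanism, sequential allocation. There, a dominating manipulation can be found efficiently, whereas a best response for additive utilities is NP-hard \cite{ABLM} and W[1]-hard for natural parameters \cite{FG}.

We use several classical ideas. Lemma~\ref{lem:F} is a comparative statics argument in the tradition of \cite{GSo}. It says that the rest of the market is substitutable and obeys the law of aggregate demand \cite{HM}. The procedure of Section~\ref{sec:delete} resembles Kruskal's reverse-delete algorithm \cite{Kruskal}. Its implementation adapts rejection chains \cite{MW}, rotations \cite{IL} and Gusfield's method of finding rotations with a stack \cite{Gusfield}.

\section{Model}

A market consists of a set $C$ of colleges and a set $S$ of students. Every agent $i$ has a capacity $q(i)\ge1$ and a strictly ordered list of acceptable agents on the other side. We may assume that acceptability is mutual. The market is \emph{many-to-one} if all students have capacity one, and lists are \emph{complete} if all pairs are acceptable. Unless stated otherwise we assume neither. Let $L$ be the number of agents plus the total length of their lists. Running times refer to the word RAM.

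A \emph{matching} $\mu$ is a set of acceptable pairs in which the set $\mu(i)$ of partners of each agent $i$ has size at most $q(i)$. If equality holds, $i$ is \emph{full}; otherwise it has a \emph{vacancy}. Agent $i$ \emph{wants} $j$ if $j$ is on its list, $j\notin\mu(i)$, and $i$ has fewer than $q(i)$ partners that it prefers to $j$. A matching is \emph{stable} if no two agents want each other.

We fix a college $c$ and the reports of all other agents. Let $q=q(c)$, let $N$ be the set of students on the list of $c$, and let $n=|N|$. The words ``better'' and ``worse'', applied to students of $N$ without qualification, refer to the true ranking of $c$. The \emph{prefix} $N_j$ consists of the $j$ best students. We write $X+s$ for $X\cup\{s\}$ and $X-s$ for $X\setminus\{s\}$.

For $X,Y\subseteq N$, write $X\succeq Y$ if $|X\cap N_j|\ge|Y\cap N_j|$ for all $j$. If also $X\ne Y$, then $X$ \emph{dominates} $Y$. This is the responsive relation used in \cite{ASW}. For distinct sets of equal size, $X$ is \emph{leximin-better} than $Y$ if the worst student in the symmetric difference belongs to $Y$. This is a linear order on the sets of each size. It extends dominance: if the worst student of the symmetric difference has rank $j$ and belongs to $X$, then $|X\cap N_{j-1}|<|Y\cap N_{j-1}|$.

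Except in Section~\ref{sec:drop}, college $c$ reports its true capacity and a permutation of $N$. The \emph{outcome} of a report is the set of students that $c$ receives, and a set is \emph{attainable} if it is the outcome of some report. A report is a \emph{beneficial manipulation} if its outcome dominates the truthful outcome $A$. We call a report with outcome $X$ \emph{optimal} if
\begin{enumerate}
\item $X\succeq A$, and
\item no attainable set is larger than $X$, and $X$ is leximin-better than every other attainable set of its size.
\end{enumerate}
By (ii), no attainable set dominates $X$, which is the notion of optimality in \cite{ASW}. Hence \emph{a beneficial manipulation exists if and only if $X\neq A$}, and in that case the optimal report is one.

\section{Deferred Acceptance Algorithms}

In DAA, either the students or the colleges are the proposers. A proposer $i$ with fewer than $q(i)$ proposals on hold proposes to the next agent on its list, if there is one. A proposee $j$ that holds more than $q(j)$ proposals rejects the one it likes least. When no further proposal can be made, the proposals on hold form the matching. We use three standard facts. See \cite{GS,MW,Roth86} for one-to-one and many-to-one markets, and \cite{Roth84,BB,Alkan} for many-to-many markets.
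\begin{enumerate}[label=(F\arabic*)]
\item The result of DAA is stable and does not depend on the order in which the proposers move. A run takes time $O(L)$.
\item If $j$ rejects $i$ during DAA, then $i$ and $j$ are not partners in any stable matching.
\item An agent that has a vacancy in some stable matching has the same partners in all stable matchings.
\end{enumerate}

\section{Attainable Sets of Students}

We first describe what $c$ can attain under each variant. Both descriptions use the same function, which summarizes the rest of the market.

\paragraph{Feasible Sets}
For $P\subseteq N$, let $M[P]$ be the market in which $c$ lists only the students of $P$ and has capacity $n+1$. A matching is \emph{$P$-stable} if it is stable in $M[P]$. In this market $c$ wants every student of $P$ that it does not have, so the order of its list is irrelevant. By (F3), $c$ has the same set of partners in all $P$-stable matchings. Denote this set by $F(P)$, and let $r(P)=|F(P)|$. A set $X$ is \emph{feasible} if $F(X)=X$.

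If a matching $\mu$ is stable under some report of $c$, then it is $\mu(c)$-stable. Hence \emph{every attainable set is feasible}.

\begin{lemma}\label{lem:F}
Let $P\subseteq Q\subseteq N$.
\begin{enumerate}
\item $F(Q)\cap P\subseteq F(P)$ and $r(P)\le r(Q)$.
\item $F(P+s)\subseteq F(P)+s$ for every $s\in N$.
\item Subsets of feasible sets are feasible, and $F(P)$ is a largest feasible subset of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run college-proposing DAA in $M[Q]$ in two stages, with $P$ at the top of the list of $c$. In the first stage $c$ proposes only to $P$, and the other colleges continue until none can move. This is a complete run for $M[P]$, so $c$ holds $F(P)$. In the second stage the run is completed, and $c$ ends with $F(Q)$. Rejections are final, so $F(Q)\cap P\subseteq F(P)$.

The number of proposals held by a student never decreases. After the first stage, every college other than $c$ is full or has exhausted its list, so it has no more partners at the end than it has then. Counting pairs gives $r(P)\le r(Q)$.

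Part (ii) follows from (i). If $Q$ is feasible, then (i) gives $P\subseteq F(P)$, so $P$ is feasible. Applying (i) to $F(P)\subseteq P$ shows that $F(P)$ is feasible. Finally, a feasible $X\subseteq P$ has $|X|=r(X)\le r(P)$.
\end{proof}

In particular, adding one student to $P$ raises $r(P)$ by zero or one.

\paragraph{The Outcome of a Report}
Each variant applies $F$ to an initial segment of the reported list.

\begin{lemma}\label{lem:prefix}
Let $c$ report the order $s_1,\dots,s_n$, and let $R_j=\{s_1,\dots,s_j\}$.
\begin{enumerate}
\item Under college-proposing DAA the outcome is $F(R_k)$, where $k$ is the smallest index with $r(R_k)=q$, or $k=n$ if there is none.
\item Under student-proposing DAA the outcome is $F(R_\ell)$, where $\ell$ is the largest index with $r(R_\ell)\le q$.
\end{enumerate}
All numbers $r(R_0),\dots,r(R_n)$ can be computed in total time $O(L)$.
\end{lemma}
\begin{proof}
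(i) Let $c$ propose only when no other college can. If $c$ has made $j$ proposals at such a moment, the run so far is a complete run for $M[R_j]$, so $c$ holds $F(R_j)$. The college stops when this set first has $q$ members, or when $j=n$. The same schedule in $M[N]$ computes all the numbers $r(R_j)$ in one run.

(ii) Let $\mu$ be the resulting matching. If $c$ rejects nobody, the run is also a run for $M[N]$. Then $\mu(c)=F(N)$ and $\ell=n$. Otherwise let $s_{j+1}$ be the first student in the reported order whom $c$ rejects. Then $\mu(c)$ consists of $q$ students of $R_j$. Every student who wants $c$ in $\mu$ was rejected by $c$, and so lies outside $R_j$. Thus $\mu$ is $R_j$-stable, $\mu(c)=F(R_j)$ and $r(R_j)=q$.

It remains to show that $r(R_{j+1})>q$. Suppose not, and let $\nu$ be $R_{j+1}$-stable. Then $c$ has exactly $q$ partners in $\nu$, all in $R_{j+1}$, so $\nu$ is stable in the reported market. By (F2), $s_{j+1}\notin\nu(c)$. When $s_{j+1}$ proposed to $c$, all but at most $q(s_{j+1})-1$ of the colleges she prefers to $c$ had rejected her. By (F2) again, she wants $c$ in $\nu$. This contradicts the $R_{j+1}$-stability of $\nu$.
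\end{proof}

\begin{lemma}\label{lem:attain}
\begin{enumerate}
\item Under college-proposing DAA, if $r(N)<q$, every report has outcome $F(N)$. Otherwise the attainable sets are the feasible sets of size $q$. Such a set is attained by ranking it first.
\item Under student-proposing DAA, if $r(N)\le q$, every report has outcome $F(N)$. Otherwise a set $X$ is attainable if and only if $|X|=q$ and $X+u$ is feasible for some $u\in N\setminus X$. It is attained by ranking $X$ first and $u$ next.
\end{enumerate}
\end{lemma}
\begin{proof}
The statements about $F(N)$ are immediate from Lemma~\ref{lem:prefix}. In the remaining case of (i), every outcome is feasible and has size $q$. If a feasible set $X$ of size $q$ is ranked first, then $k=q$ and the outcome is $X$.

In the remaining case of (ii), we have $r(R_\ell)=q$ and $r(R_{\ell+1})=q+1$. By Lemma~\ref{lem:F}, the set $F(R_\ell)+s_{\ell+1}$ equals $F(R_{\ell+1})$ and is feasible. Conversely, if $X+u$ is feasible of size $q+1$ and is ranked as stated, then $\ell=q$ and the outcome is $F(X)=X$.
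\end{proof}

\section{Improving a Feasible Set}\label{sec:delete}

We now give the subroutine on which all our algorithms rest.

\paragraph{Reverse Deletion}
Given $P\subseteq N$, let $p=r(P)$ and start with $Q=P$. Scan the students of $P$ from worst to best. When $s$ is scanned, delete her from $Q$ if $r(Q-s)=p$, and keep her otherwise. Let $B(P)$ be the final set $Q$.

\begin{lemma}\label{lem:delete}
The set $B(P)$ is the leximin-best feasible subset of $P$ of size $r(P)$, and $B(P)\succeq F(P)$.
\end{lemma}
\begin{proof}
We have $r(Q)=p$ throughout. Once a student has been kept, she lies in every feasible subset of $Q$ of size $p$, and in particular in $F(Q)$. So at the end $Q=F(Q)$, and $B(P)$ is feasible of size $p$.

Consider a step that deletes $s$. By Lemma~\ref{lem:F}, $F(Q-s)$ contains $F(Q)-s$ and has size $p$. If $s\notin F(Q)$, then $F(Q-s)=F(Q)$. Otherwise $F(Q-s)=F(Q)-s+x$ for some $x\in Q\setminus F(Q)$. Since all kept students lie in $F(Q)$, the student $x$ has not been scanned yet and is better than $s$. In both cases $F(Q-s)\succeq F(Q)$. Hence $B(P)\succeq F(P)$.

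Let $Y\ne B(P)$ be a feasible subset of $P$ of size $p$, and let $s$ be the worst student in the symmetric difference. Suppose that $s\in B(P)$. When $s$ was scanned, $Q$ contained all better students of $P$ and all worse students of $B(P)$. So $Y\subseteq Q-s$, and $s$ would have been deleted. Therefore $s\in Y$.
\end{proof}

This already computes $B(P)$ with at most $n+1$ runs of DAA. To reach linear time, we maintain a $Q$-stable matching and make sure that work spent on failed deletions is not repeated.

\paragraph{Chains of Rejections}
For a $Q$-stable matching $\nu$, define a directed graph on the agents of $M[Q]$.
\begin{itemize}
\item A student points to her favorite among the colleges that want her, if there is one.
\item A full college points to its least preferred partner.
\end{itemize}
The sinks are $c$, the other colleges with a vacancy, and the students whom no college wants. To \emph{shift} along a path or cycle means that each student with an outgoing arc on it joins the college she points to, and each college with an outgoing arc on it releases the student it points to.

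\begin{lemma}\label{lem:shift}
Let $\nu$ be $Q$-stable.
\begin{enumerate}
\item Shifting along a cycle gives a $Q$-stable matching.
\item Suppose a path leads from $s\in\nu(c)$ to a sink. Removing the pair $(s,c)$ and shifting along the path gives a $(Q-s)$-stable matching. In particular, $r(Q-s)=r(Q)$ if and only if the sink is $c$.
\end{enumerate}
In both cases, a college that wants a student afterwards also wanted her before.
\end{lemma}
\begin{proof}
Each student involved loses one partner and gains at most one. Each full college involved replaces its least preferred partner by a student it prefers. A college at the end of the path has a vacancy. So the result $\nu'$ is a matching.

A full college does not want the student it has just released, and in (ii) college $c$ no longer lists $s$. Apart from this, $c$ wants only students that it wanted before. For any other college $d$ and any student $x\notin\nu(d)$, the number of partners that $d$ prefers to $x$ does not decrease. This proves the last claim.

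Now let $d$ want $x$ in $\nu'$. Then $d$ wanted $x$ in $\nu$, so by stability $x$ had $q(x)$ partners that she prefers to $d$. If $x$ is not involved, this is still true. If she is involved, she loses one partner and joins her favorite among the colleges that wanted her. That college is not $d$, since $x\notin\nu'(d)$, so she prefers it to $d$. Again she has $q(x)$ partners that she prefers to $d$. Thus $\nu'$ is stable. In (ii), college $c$ loses $s$, and it gains a student exactly when it is the sink.
\end{proof}

\paragraph{Implementation}
Compute a $P$-stable matching $\nu$ by DAA and set $Q=P$. Initially no vertex is \emph{marked}. When $s$ is scanned and $s\notin\nu(c)$, delete $s$ from $Q$. If $s\in\nu(c)$, start a path $W=(s)$ and repeatedly apply the first applicable rule to its last vertex $v$.
\begin{enumerate}[label=(R\arabic*)]
\item If $v=c$, remove the pair $(s,c)$, shift along $W$, and delete $s$ from $Q$. Go to the next student.
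\item If $v$ is marked or is a sink, mark all vertices of $W$ and keep $s$. Go to the next student.
\item If $v$ points to a vertex outside $W$, append that vertex to $W$.
\item Otherwise the arc leaving $v$ closes a cycle. Shift along the cycle and remove its vertices from $W$. If $W$ becomes empty, reset it to $(s)$.
\end{enumerate}

\begin{lemma}\label{lem:linear}
This procedure computes $B(P)$ in time $O(L)$.
\end{lemma}
\begin{proof}
The matching $\nu$ is always $Q$-stable. This is clear when a student outside $\nu(c)$ is deleted, and it follows from Lemma~\ref{lem:shift} for shifts. Also, no college ever starts to want a student. Consequently:
\begin{quote}
$(*)$ A college other than $c$ whose partners do not change keeps its outgoing arc, or remains a sink. A student who points to such a college keeps her arc. A student who is a sink remains one.
\end{quote}
By $(*)$, what remains of $W$ after (R4) is still a path. No cycle contains $c$, so $s$ is still in $\nu(c)$.

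We claim that from every marked vertex, the arcs lead through marked vertices to a sink other than $c$. Rule (R2) preserves this property and never marks $c$. A marked vertex on $W$ triggers (R2) at once, so shifts involve only unmarked vertices. By $(*)$, neither shifts nor deletions change the arcs of marked vertices. This proves the claim.

When (R2) applies, the path from $s$ therefore ends in a sink other than $c$, and $r(Q-s)<p$ by Lemma~\ref{lem:shift}. Whenever $s$ is deleted, we have a $(Q-s)$-stable matching that gives $c$ exactly $p$ students. So every decision agrees with reverse deletion.

For the running time, we store with each acceptable pair its positions in the two lists and whether it belongs to $\nu$. The positions can be found in time $O(L)$ by bucket sorting. A full college stays full and its least preferred partner only improves. We track that partner with a pointer that moves up the list, which lets us test in constant time whether a college wants a student. Since no college starts to want a student, the arc of a student is found with a pointer that moves only down her list, advanced when needed. All pointer moves together take time $O(L)$.

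The remaining work is proportional to $n$ plus the number of times a vertex is put on $W$. Each such vertex leaves $W$ through (R2) or through a shift. An application of (R2) involves at most one previously marked vertex, so (R2) accounts for $O(L)$ vertices in total. A shift involving $h$ students involves $2h$ vertices and creates $h$ pairs. No pair is created twice, because the college wants the student just before the pair is created and never afterwards. So shifts also account for $O(L)$ vertices.
\end{proof}

\section{Manipulation of student-proposing DAA}\label{sec:student}

We show that an optimal report can be found with at most $n$ reverse deletions, and that under SETH a substantially faster algorithm is impossible for incomplete lists. We begin by explaining why the one-to-one algorithm of \cite{TST} cannot be applied seat by seat.

\paragraph{Illustrative Example}
Theorem~2 of \cite{ASW} (arXiv version) asserts that $c$ can manipulate if and only if one of its seats can manipulate in the one-to-one market obtained by splitting colleges into seats. Consider a many-to-one market with $q(c)=2$, $q(d)=1$ and the lists
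\[
c: x,t,y,u\qquad d: t,x,y,u\qquad x: d,c\qquad t,y,u: c,d .
\]
The truthful outcome for $c$ is $\{t,y\}$. The report $x,y,u,t$ makes $c$ reject $t$, who displaces $x$ at $d$. The outcome is $\{x,y\}$, so the report is beneficial.

Now split $c$ into seats $c_1,c_2$, ranked in this order by all students. Under truthful reports they receive $t$ and $y$. Let only one seat misreport. Student $x$ leaves $d$ only after both seats have rejected $t$, but the truthful seat rejects $t$ only in favor of $x$. So $x$ never proposes to a seat, and $c_1$ cannot gain. Nor can $c_2$, because a truthful $c_1$ keeps $t$. Thus the ``only if'' direction fails.

\paragraph{An Optimal Report}
Instead we use Lemma~\ref{lem:attain} and try every candidate for the additional student $u$.

\begin{theorem}\label{thm:student}
Under student-proposing DAA, an optimal permutation for $c$ can be computed in time $O(nL)$.
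\end{theorem}
\begin{proof}
If $r(N)\le q$, all reports have the same outcome. Otherwise the truthful outcome is $A=F(N_\ell)$, where $r(N_\ell)=q$ and $r(N_{\ell+1})=q+1$. Let
\[
U=\{u\in N\setminus N_\ell : r(N_\ell+u)=q+1\}.
\]
This set is nonempty. For $u\in U$, the feasible set $B(N_\ell+u)$ has size $q+1$, so it is not contained in $N_\ell$. Write it as $X_u+u$ with $X_u\subseteq N_\ell$. By Lemma~\ref{lem:attain}, $X_u$ is attainable. Lemma~\ref{lem:F} gives $F(N_\ell+u)=A+u$, so $X_u\succeq A$ by Lemma~\ref{lem:delete}.

Let $X$ be the leximin-best of the sets $X_u$, and let $Y$ be attainable. Then $|Y|=q$. If $Y\not\subseteq N_\ell$, then $X$ is leximin-better than $Y$. Otherwise choose $u\notin Y$ such that $Y+u$ is feasible. Since $r(N_\ell)=q$, we have $u\notin N_\ell$, and hence $u\in U$. By Lemma~\ref{lem:delete}, $Y+u$ is not leximin-better than $X_u+u$. So $Y$ is not leximin-better than $X$.

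The report for $X$ given by Lemma~\ref{lem:attain} is therefore optimal. We have used $O(n)$ runs of DAA and at most $n$ applications of Lemma~\ref{lem:linear}.
\end{proof}

\paragraph{A Conditional Lower Bound}
In the \emph{orthogonal vectors} problem we are given sets $I_1,\dots,I_m,J_1,\dots,J_m\subseteq\{1,\dots,\delta\}$ and must decide whether $I_a\cap J_b=\emptyset$ for some $a,b$. Unless SETH fails, this takes more than $O(m^{2-\varepsilon}\mathrm{poly}(\delta))$ time for every $\varepsilon>0$ \cite{Williams}.

\begin{theorem}\label{thm:seth}
Assume SETH and let $\varepsilon>0$. No algorithm decides in time $O(L^{2-\varepsilon})$ whether $c$ has a beneficial permutation under student-proposing DAA in many-to-one markets with incomplete lists.
\end{theorem}
\begin{proof}
Given an instance of orthogonal vectors, let $q=m$ and give all other agents capacity one. For $a,b\in\{1,\dots,m\}$ and $i\in\{1,\dots,\delta\}$, the lists are as follows. Groups in parentheses are ordered arbitrarily.
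\[
\begin{array}{ll}
\text{students} & \text{colleges}\\[2pt]
x_a: h_a,\,c & c: x_1,\dots,x_m,\,t_1,\dots,t_m,\,u_1,\dots,u_m\\
t_a: c,\,(g_i: i\in I_a),\,h_a & h_a: t_a,\,x_a\\
u_b: c,\,e_b & e_b: u_b,\,(y_i: i\in J_b)\\
y_i: g_i,\,(e_b: i\in J_b),\,g'_i\quad & g_i: y'_i,\,(t_a: i\in I_a),\,y_i\\
y'_i: g'_i,\,g_i & g'_i: y_i,\,y'_i
\end{array}
\]
Thus $L=O(m\delta)$. Running DAA gives $F(N_{2m})=A:=\{t_1,\dots,t_m\}$ and $F(N_{2m+1})=A+u_1$. So $A$ is the truthful outcome. The sets of size $m$ that dominate $A$ are exactly the other $m$-element subsets of $N_{2m}$. Since $r(N_{2m})=m$, Lemma~\ref{lem:attain} shows that a beneficial manipulation exists if and only if $X+u_b$ is feasible for some such subset $X$ and some $b$.

Suppose $I_a\cap J_b=\emptyset$, and let $X=A-t_a+x_a$. Match $c$ with $X+u_b$ and $h_a$ with $t_a$. For $i\in I_a$, match $g_i$ with $y'_i$ and $g'_i$ with $y_i$. Match every remaining student with her first choice other than $c$. Whenever a student wants a college other than $c$, that college has its first choice: the only empty college is $e_b$, and no $y_i$ with $i\in I_a$ lists it. So the matching is $(X+u_b)$-stable, and $X+u_b$ is feasible.

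Conversely, let $X+u_b$ be feasible with $X$ as above. Then $x_a\in X$ for some $a$. Run student-proposing DAA in $M[X+u_b]$. College $c$ ends with $m+1$ students. Each of the $2m-1+2\delta$ colleges other than $c$ and $e_b$ is the first choice of some student in this market, and so ends up full. This accounts for all $3m+2\delta$ students, so nobody proposes to $e_b$.

Since $x_a$ was rejected by $h_a$, student $t_a$ proposed to $h_a$. Before that she proposed to every $g_i$ with $i\in I_a$, so each such $g_i$ rejects $y_i$. Every $e_{b'}$ with $b'\neq b$ ends with $u_{b'}$. Hence $y_i$ would propose to $e_b$ if $i\in J_b$. It follows that $I_a\cap J_b=\emptyset$.
\end{proof}

\section{Manipulation of college-proposing DAA}

When the colleges propose, no additional student has to be guessed, and a single reverse deletion is enough.

\begin{theorem}\label{thm:college}
Under college-proposing DAA, an optimal permutation for $c$ can be computed in time $O(L)$.
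\end{theorem}
\begin{proof}
Compute the numbers $r(N_j)$ as in Lemma~\ref{lem:prefix}. If $r(N)<q$, all reports have the same outcome. Otherwise the truthful outcome is $A=F(N_k)$, where $k$ is the smallest index with $r(N_k)=q$. Compute $X=B(N_k)$ by Lemma~\ref{lem:linear} and move $X$ to the top of the list.

By Lemma~\ref{lem:attain}, the outcome of this report is $X$, and every attainable set is feasible of size $q$. By Lemma~\ref{lem:delete}, $X\succeq A$, and $X$ is leximin-better than every other attainable subset of $N_k$. It is also leximin-better than every set of size $q$ that is not contained in the prefix $N_k$.
\end{proof}

In the setting of \cite{ASW} this reads as follows.

\begin{corollary}
In a many-to-one market with complete lists, one can decide in time $O(|S|\,|C|)$ whether a given college can beneficially manipulate college-proposing DAA, and if so find a beneficial manipulation whose outcome no attainable set dominates.
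\end{corollary}

\section{Lists of Arbitrary Length}\label{sec:drop}

In this section $c$ may report any ordered subset of $N$ and any capacity up to $q$. We allow any \emph{stable mechanism}, that is, any rule that returns a matching that is stable for the reports.

We also introduce a weaker notion of benefit. A report with outcome $X$ is \emph{possibly beneficial} if $A\not\succeq X$. Equivalently, $X$ is better than the truthful outcome $A$ for some positive additive utility function that agrees with the ranking of $c$.

\begin{theorem}\label{thm:drop}
If $c$ may shorten its list and underreport its capacity, then one can compute in time $O(L)$ a single report that is optimal under every stable mechanism. Given the truthful outcome, one can also decide in time $O(L)$ whether a possibly beneficial report exists.
\end{theorem}
\begin{proof}
Every attainable set is feasible and has size at most $q$. Conversely, let $X$ be such a set, and let $c$ list only $X$, with capacity $q$. Then $c$ wants every student of $X$ that it does not have. So every stable matching is $X$-stable and gives $c$ the set $F(X)=X$. The attainable sets are therefore the feasible sets of size at most $q$. Their largest size is $p=\min\{q,r(N)\}$.

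Let $\mu$ be any matching that is stable under the truthful report. If $c$ has a vacancy, let $P=N$. Otherwise let $P$ be the prefix that ends with the worst student of $\mu(c)$. In both cases $\mu$ is $P$-stable and $r(P)=p$. By Lemma~\ref{lem:delete}, $B(P)\succeq\mu(c)$. Since $P$ is a prefix, $B(P)$ is the leximin-best of all feasible sets of size $p$. In particular it does not depend on $\mu$. So listing only $B(P)$ is optimal under every stable mechanism, and we can compute this set from one run of DAA by Lemma~\ref{lem:linear}.

By Lemma~\ref{lem:F}, the largest value of $|X\cap N_j|$ over attainable sets $X$ is $\min\{q,r(N_j)\}$. A possibly beneficial report exists if and only if this exceeds $|A\cap N_j|$ for some $j$. Lemma~\ref{lem:prefix} supplies all these numbers in time $O(L)$.
\end{proof}

\section{Hardness of Possibly Beneficial Manipulation}

We return to permutations. Reverse deletion efficiently avoids the worst students, but we now show that it is hard for $c$ to secure its best student. We reduce from \textsc{Clique}, which is NP-complete and W[1]-hard with respect to the clique size \cite{DF}.

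\begin{theorem}\label{thm:hard}
Under each variant of DAA, the following problems are NP-complete and W[1]-hard with respect to $q$, even in many-to-one markets with complete lists.
\begin{enumerate}
\item Does some permutation give $c$ its best student?
\item Does $c$ have a possibly beneficial permutation?
\item Given a positive additive utility function that agrees with the ranking of $c$, does some permutation give more utility than the truthful one?
\end{enumerate}
Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a permutation whose utility is within a constant factor of the maximum.
\end{theorem}
\begin{proof}
Membership in NP is clear. Let a graph $G=(V,E)$ and a clique size $\kappa\ge3$ be given, and put $K=\binom{\kappa}{2}$. By deleting isolated vertices and adding disjoint edges, we may assume that $G$ has no isolated vertex, $|V|>\kappa$ and $|E|>K$.

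\emph{The market.} For each edge $e$ there is a set $T_e$ of three students. Let $T$ be the union of these triples. There are further students $b_e$ for $e\in E$, $b_v$ for $v\in V$, $b_{e,v}$ for $v\in e\in E$, and $t$. Their lists begin as follows:
\[
\begin{array}{lll}
a\in T_e: c,\,d_e,\,z\qquad & b_e: d_e,\,g,\,z\qquad & b_{e,v}: d_e,\,d_v,\,z\\
b_v: d_v,\,h,\,z & t: g,\,h,\,c,\,z.
\end{array}
\]
The colleges other than $c$ are:
\[
\begin{array}{lll}
\text{college} & \text{capacity}\quad & \text{beginning of list}\\[2pt]
d_e,\ e=\{v,w\}\quad & 3 & (T_e),\,b_e,\,b_{e,v},\,b_{e,w}\\
d_v & \deg(v) & (b_{e,v}: e\ni v),\,b_v\\
g & |E|-K & (b_e: e\in E),\,t\\
h & |V|-\kappa & (b_v: v\in V),\,t\\
z & |S| & \text{arbitrary}
\end{array}
\]
All lists are completed arbitrarily. College $c$ ranks $t$ first, then one student from each triple, then the rest of $T$, and then everyone else. Its capacity is $q=3K+1$ for college-proposing DAA and $q=3K$ for student-proposing DAA.

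\emph{Feasible sets.} We evaluate $F$ by student-proposing DAA. College $z$ rejects nobody, so all feasible sets are subsets of $T+t$. Let $Y\subseteq T$ and consider $M[Y+t]$. The students of $Y$ go to $c$, and the other students of $T$ go to their colleges $d_e$. College $d_e$ rejects $b_e$ if and only if $Y\cap T_e=\emptyset$. Hence $g$ rejects $t$ if and only if $Y$ meets at most $K$ triples. In particular,
\begin{equation}\label{eq:many}
F(Y+t)=Y\quad\text{if $Y$ meets more than $K$ triples.}
\end{equation}
If $|Y|=3K$, then $Y+t$ can thus be feasible only if $Y$ is the union of the triples of a set $E'$ of $K$ edges. Suppose that it is such a union. Then $d_e$ keeps its three $b$-students if $e\in E'$ and rejects all three otherwise. So $d_v$ rejects $b_v$ if and only if $v$ is not an endpoint of an edge of $E'$. Hence $h$ rejects $t$ if and only if the edges of $E'$ have at most $\kappa$ endpoints in total, that is, if and only if they form a clique on $\kappa$ vertices. Therefore $t$ lies in a feasible set of size $3K+1$ if and only if $G$ has such a clique.

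\emph{Attainable sets.} By \eqref{eq:many}, $F(N_j)=N_j-t$ whenever $K+2\le j\le3|E|+1$. This range contains $q$, $q+1$ and $q+2$. So $r(N)>q$, and by Lemma~\ref{lem:prefix} the truthful outcome under both variants is $A=N_{q+1}-t$. By Lemma~\ref{lem:attain} and the choice of $q$, some attainable set contains $t$ if and only if some feasible set of size $3K+1$ does. This proves the hardness of (i), because $q$ depends only on $\kappa$.

For a set $X$ of size $q$, we have $A\succeq X$ if and only if $t\notin X$. So (ii) has the same answer as (i). Finally, fix an integer $\rho\ge1$. Give the student of rank $j\ge2$ utility $n-j+1$, and give $t$ utility $\rho n^2$. Every set containing $t$ then has more than $\rho$ times the utility of every set without $t$. So (iii) also has the same answer as (i), and a $\rho$-approximation would decide it.
\end{proof}

\section{Summary and Future Work}

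We have characterized the sets of students that a single, fully informed college can attain under either variant of DAA, and used this to compute optimal manipulations. Table~\ref{tab:summary} collects the results. A large capacity is no obstacle to finding a beneficial manipulation. When lists can only be reordered, it does become an obstacle if the college is willing to trade better students in some seats against worse students in others.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
 & \multicolumn{2}{c}{beneficial and optimal} & possibly beneficial\\
\cmidrule(lr){2-3}
reports, proposers & in \cite{ASW} & here & here\\
\midrule
permutation, students & P (see Sec.~\ref{sec:student}) & $O(nL)$ & NP-complete, W[1]-hard\\
permutation, colleges & FPT in $q$ & $O(L)$ & NP-complete, W[1]-hard\\
any length, either side & open & $O(L)$ & $O(L)$\\
\bottomrule
\end{tabular}
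\caption{Complexity of manipulation by one college with strict, responsive preferences. The algorithms apply to many-to-many markets. The hardness results, with parameter $q$, hold in many-to-one markets with complete lists.}
\label{tab:summary}
\end{table}

The lower bound of Theorem~\ref{thm:seth} uses incomplete lists. We do not know whether student-proposing DAA can be manipulated optimally in time $O(|S|\,|C|)$ when all lists are complete. It would also be interesting to extend the characterization of attainable sets to coalitions of colleges.

\end{document}
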